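# DEGREE FIVE IS THE THRESHOLD FOR $C^1$ SPLINE SMOOTHING OF 3D OBJECTS OVER GENERICALLY DISTORTED LATTICE TRIANGULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Penalized splines over triangulations are used to estimate mean functions of three-dimensional (3D) objects and to build simultaneous confidence corridors. For continuously differentiable splines, the supporting approximation theory requires degree nine, while applications use degrees as low as four. This article determines which degrees work on the standard lattice triangulation after a generic displacement of its vertices. For almost every displacement, a quartic spline reduces, away from the boundary, to one polynomial plus a multiple of one fixed oscillating function. The estimator is then inconsistent for every continuous mean that is not a quartic polynomial, whatever the penalty, and the coverage of shrinking corridors tends to zero. For an open dense set of displacements, quintic splines have the optimal approximation order six, without any splitting of tetrahedra. On that set, five is the smallest degree giving consistency and, under smoothness and dense sampling conditions, asymptotically exact corridors. The results concern fine triangulations, and the constants are not explicit.

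*Key words and phrases:* Approximation order; Complex object analysis; Generic triangulation; Simultaneous confidence corridors; Trivariate splines.

## 1. Introduction

Brain scans and other three-dimensional (3D) objects are observed on irregular domains, where smoothers designed for rectangles perform poorly. One remedy is to divide the domain into tetrahedra and fit a smooth piecewise polynomial. Wang et al. (2023) took this approach for the functional model

$$Y_i(z)=\mu(z)+\eta_i(z)+\sigma(z)\varepsilon_i(z),\qquad z\in\Omega\subset\mathbb R^3,\quad i=1,\dots,n, \tag{1.1}$$

where $\mu$ is the mean, $\eta_i$ is a random effect and $\varepsilon_i$ is noise. They estimated $\mu$ by the trivariate penalized spline over triangulation (TPST) of Li et al. (2022), and constructed simultaneous confidence corridors (SCCs) around it.

The method requires a degree $d$ and a smoothness $r$. Li et al. (2022) assume $d\ge 6r+3$, which means $d\ge9$ for $C^1$ splines. Wang et al. (2023) list no such restriction, search over $d=2,\dots,9$, and run their simulations with $d=4$ and $r=1$. One might expect a lower degree only to slow the convergence. However, each interior face adds constraints, so refinement need not add any flexibility. We therefore ask: *for which degrees does the $C^1$ estimator converge at all, when the vertices are in no special position?*

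Several related results are available. Degree nine suffices on all shape-regular triangulations (Ženíšek, 1973), and cannot be lowered for finite elements built from supersplines (Hu et al., 2024). Lower degrees suffice after splitting every tetrahedron (Alfeld, 1984; Worsey and Farin, 1987; Lin et al., 2026), or on special symmetric partitions (Schumaker and Sorokina, 2004). For generic vertices, Alfeld et al. (1993) found the dimension of the $C^1$ space when $d\ge8$, and DiPasquale and Villamizar (2020) gave lower bounds in large degree. In the plane, Whiteley (1991) showed that splines of low degree are polynomials on generic triangulations of a triangle, and de Boor and DeVore (1983) studied convergence on regular meshes. To our knowledge, convergence on generic unsplit 3D triangulations has not been decided in degree four or five.

In this article, we answer the question for distortions of the lattice triangulation with six tetrahedra per cube. Degree four fails completely for almost every distortion, although it converges on the undistorted lattice. Degree five has the optimal approximation order for an open dense set of distortions.

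Both results follow from one principle. If a local linear system has a unique continuation property, then a vertex can be moved without disturbing the solution around it. Applied to quartic splines, this forces them to be essentially polynomial. Applied to linear dependencies among the quintic smoothness conditions, it forces them to vanish.

Section 2 describes the triangulations and gives the approximation and convergence results. Section 3 treats SCCs, Section 4 discusses implementation, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2. Mean Function Estimation over Distorted Lattice Triangulations

### 2.1 Distorted Lattice Triangulations

Let $\mathbb L=2\mathbb Z^3\cup\{2\mathbb Z^3+(1,1,1)\}$. Join each point to its eight *short* neighbors at distance $\sqrt3$ and its six *long* neighbors at distance $2$. The sets of four mutually adjacent points form a triangulation of $\mathbb R^3$. It is an affine image of the Freudenthal triangulation with six tetrahedra per cube.

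A *displacement* is a map $u:\mathbb L\to\mathbb R^3$ with $\sup_a|u(a)|<1/6$. Fix an invertible matrix $\mathbf A$, and place the vertex labeled $a$ at $h\mathbf A\{a+u(a)\}$. The piecewise linear interpolant of $u$ has Lipschitz constant below $1/2$. We therefore obtain a quasi-uniform triangulation $\mathcal T_h(u)$ with size of order $h$. The *star* of a vertex consists of the tetrahedra containing it.

Color each label by its coordinate sum modulo four. Every tetrahedron $T$ has all four colors. Let $\epsilon_T=\pm1$ be its orientation in the order of the colors, so that adjacent tetrahedra have opposite signs. With $\lambda_{T,1},\dots,\lambda_{T,4}$ the barycentric coordinates, define

$$W|_T=\epsilon_T\operatorname{vol}(T)\,\lambda_{T,1}\lambda_{T,2}\lambda_{T,3}\lambda_{T,4}.$$

This is a $C^1$ quartic spline that vanishes on every face.

### 2.2 Trivariate Splines of Degrees Four and Five

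Let $\mathbb P_d$ be the polynomials of degree at most $d$, and $\mathcal S^1_d(\triangle)$ the $C^1$ splines of degree at most $d$ over $\triangle$. Write $|f|_{j,\infty}$ for the largest essential supremum of the absolute $j$th order derivatives of $f$.

**Theorem 1.** *There are an absolute constant $m$ and a nonzero polynomial $\Phi$ in the variables $\{u(b):|b|\le m\}$ with the following properties, where $\Phi_a(u)=\Phi\{u(a+\cdot)\}$.*

*(i) Suppose $\Phi_a(u)\ne0$. Let $s$ be a $C^1$ quartic spline on the tetrahedra of $\mathcal T_h(u)$ whose labels lie within distance $m$ of $a$. Then $s=P+\kappa W$ on the star of $a$, for some $P\in\mathbb P_4$ and $\kappa\in\mathbb R$. If this holds at two adjacent vertices, they have the same $P$ and $\kappa$.*

*(ii) Suppose $\inf_a|\Phi_a(u)|>0$. For each integer $1\le\ell\le5$ and each $f\in\mathcal W^{\ell+1,\infty}(\mathbb R^3)$, there is $s_f\in\mathcal S_5^1\{\mathcal T_h(u)\}$ with*

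$$|f-s_f|_{j,\infty}\le Ch^{\ell+1-j}|f|_{\ell+1,\infty},\qquad j=0,1,2.$$

*The constant $C$ depends only on $\mathbf A$ and the infimum.*

We call $u$ *generic* if $\Phi_a(u)\ne0$ for all $a$, and *uniformly generic* if $\inf_a|\Phi_a(u)|>0$.

**Proposition 1.** *(i) If the $u(a)$ are independent and have densities, then $u$ is almost surely generic. (ii) The uniformly generic displacements are open and dense in the supremum norm. (iii) For each integer $M>m$, almost every $2M\mathbb Z^3$-periodic displacement is uniformly generic.*

**Remark 1.** A count suggests the threshold. Per vertex, the quartic smoothness conditions below have 16 unknowns and 19 equations, and the quintic ones have 62 unknowns and 50 equations. Such a count is not a proof, since the outcome depends on the geometry. For $u=0$, the space $\mathcal S_4^1$ contains the box spline with the four short directions taken with multiplicities $(2,2,2,1)$, so it has approximation order at least three (de Boor et al., 1993). An arbitrarily small generic displacement destroys this convergence.

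### 2.3 Convergence of the Penalized Estimators

Let $\Omega$ be the closure of a bounded connected open set. Let $\triangle_h$ consist of the tetrahedra of $\mathcal T_h(u)$ contained in $\Omega$, and let $\Omega_h$ be their union. Given $Y_{ij}=Y_i(z_j)$ at voxels $z_1,\dots,z_N$, the TPST estimator $\widehat\mu$ minimizes

$$\sum_{i=1}^n\sum_{z_j\in\Omega_h}\{Y_{ij}-s(z_j)\}^2+\rho_n\int_{\Omega_h}|\nabla^2s|^2 \tag{2.1}$$

over $s\in\mathcal S_d^1(\triangle_h)$. Both $u$ and $d$ are fixed. The positive results use the following conditions.

(A1) The mean $\mu$ extends to a function in $\mathcal W^{\ell+1,\infty}(\mathbb R^3)$, for an integer $1\le\ell\le5$.

(A2) The processes $\eta_i=\sum_k\xi_{ik}\phi_k$ are i.i.d., the scores have mean zero and variance one, and $\sum_k\|\phi_k\|_{\mathcal W^{2,\infty}(\mathbb R^3)}<\infty$. The covariance function satisfies $\inf_\Omega G_\eta(z,z)>0$.

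(A3) The errors $\varepsilon_i(z_j)$ are independent, with mean zero and bounded fourth moments, and $\sigma$ is bounded.

(A4) The voxels are the points in $\Omega$ of a cubic grid with spacing of order $N^{-1/3}$. As $n\to\infty$, we have $h\to0$ and $Nh^3\to\infty$.

Assumptions (A1)–(A3) are smoothness and moment conditions of the kind used by Wang et al. (2023). Assumption (A4) puts a growing number of voxels in each tetrahedron.

**Theorem 2.** *(i) Let $u$ be generic, $d\le4$, and $\mu$ continuous. For every closed ball $U$ in the interior of $\Omega$,*

$$\liminf_{h\to0}\ \inf_{s\in\mathcal S_d^1(\triangle_h)}\|s-\mu\|_{L^2(U)}\ \ge\ \frac12\min_{P\in\mathbb P_4}\|P-\mu\|_{L^2(U)}.$$

*In particular, if $\mu\notin\mathbb P_4$, then $\widehat\mu$ is inconsistent as $h\to0$, for any choice of $\rho_n$.*

*(ii) Let $u$ be uniformly generic and $d\ge5$. Under Assumptions (A1)–(A4),*

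$$\|\widehat\mu-\mu\|_{L^2(\Omega_h)}=O_P\left\{h^{\ell+1}+\Big(\frac{\rho_n}{nN}\Big)^{1/2}+\frac1{\sqrt n}+\frac1{\sqrt{nNh^3}}\right\}.$$

**Remark 2.** Part (i) shows that Theorem 1 of Wang et al. (2023) needs a restriction on the degree, since quasi-uniformity does not suffice for $d=4$ and $r=1$. The argument uses only the triangulation near $U$. Uniform Freudenthal refinement of any triangulation is a lattice triangulation inside each coarse tetrahedron. Hence the inconsistency also occurs on every polyhedral domain, under uniform refinement followed by small independent displacements, with densities, of the interior vertices.

## 3. Simultaneous Confidence Corridors

### 3.1 One-sample SCC

Let $\bar\mu=\mu+n^{-1}\sum_i\eta_i$ be the oracle estimator. For $\alpha\in(0,1)$, let $q_{1-\alpha}$ be the $(1-\alpha)$ quantile of $\sup_\Omega|\zeta|$. Here $\zeta$ is the centered Gaussian process whose covariance is the correlation function of $\eta_i$. The corridor of Wang et al. (2023) is

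$$\widehat\mu(z)\pm n^{-1/2}q_{1-\alpha}G_\eta(z,z)^{1/2},\qquad z\in\Omega_h. \tag{3.1}$$

**Theorem 3.** *(i) Let $u$ be generic, $d\le4$ and $h\to0$, and let $\mu\notin\mathbb P_4$ be continuous. Every corridor centered at $\widehat\mu$ with maximal width $o_P(1)$ has coverage probability tending to zero.*

*(ii) Let $u$ be uniformly generic and $d\ge5$. Suppose that Assumptions (A1)–(A4) hold, and that*

$$nh^{2\ell-1}\to0,\qquad Nh^{9/2}\to\infty,\qquad \rho_n=o(Nh^3).$$

*Then $\sup_{\Omega_h}|\widehat\mu-\bar\mu|=o_P(n^{-1/2})$, and the coverage probability of (3.1) tends to $1-\alpha$.*

### 3.2 Comparison of Two Independent Groups

Suppose two groups are smoothed over the same triangulation. Then $\widehat\mu_1-\widehat\mu_2\in\mathcal S_d^1(\triangle_h)$, so Theorem 3(i) applies to $\mu_1-\mu_2$. A nonzero difference that vanishes on an open set is never a polynomial. Quartic corridors therefore fail for all continuous localized effects, which are the main target of the comparison.

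Conversely, suppose each group satisfies the conditions of Theorem 3(ii) and $n_1/n_2\to\tau\in(0,\infty)$. Subtracting the two oracle expansions shows that the two-sample corridor, based on the covariance $G_{1\eta}+\tau G_{2\eta}$, is asymptotically exact.

## 4. Implementation

The failure in Theorem 2(i) belongs to the spline space, so no method of selecting the penalty can repair it. When $r=1$ and a generic lattice triangulation is being refined, degrees $d\le4$ should be removed from the search. If a low degree is needed, one can use continuous splines, or $C^1$ cubics on the split of Worsey and Farin (1987).

Simulations should also include means that are far from $\mathbb P_4$. Two of the three test means in Wang et al. (2023) are polynomials of degree at most three, which the space always contains. Their triangulations have at most 332 tetrahedra, so our asymptotic results do not contradict their numerical findings.

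## 5. Conclusions and Discussion

On uniformly generic lattice triangulations, $C^1$ spline smoothing passes from inconsistency at degree four to the optimal approximation order at degree five.

Three limitations remain. First, $m$ comes from a compactness argument, and neither $m$ nor $\Phi$ is explicit. Second, independent random displacements need not be uniformly generic, so we have not proved the positive results for all such models. Third, we do not treat triangulations with arbitrary connectivity. Delaunay triangulations of irregular point sets would be a natural next case.

## Supplementary Material

### S1. Notation and Smoothness Conditions

In Sections S1–S5 we take $h=1$ and $\mathbf A=\mathbf I$. The general case follows by an affine change of variables.

**Free positions.** Represent a vertex located at $z$ by a positive multiple of $(1,z)\in\mathbb R^4$. We use the same letter for its label and its vector. Products such as $ab$ are symmetric tensors, and $[abce]$ is a determinant.

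Positions are *free* if all their coordinates are algebraically independent over $\mathbb Q$. A nonzero rational function over $\mathbb Q$ does not vanish at free positions. Hence a matrix of such functions has the same, maximal, rank at all free positions. Sections S2–S4 assume free positions. Rescaling the vectors only rescales the unknowns and equations below, so the conclusions hold whenever the locations $z$ have algebraically independent coordinates.

**Blossoms.** We use the following standard facts (Ramshaw, 1989; Lai and Schumaker, 2007). The piece of $s$ on $T$ is the diagonal of a symmetric $d$-linear form $F_T$ on $\mathbb R^4$. Its values at products of the vertex vectors $(1,z)$ are the Bernstein–Bézier coefficients. Two pieces join in $C^1$ across a face if and only if their linear forms $F_T(x_1\cdots x_{d-1}\,\cdot)$ agree for all vertices $x_1,\dots,x_{d-1}$ of that face.

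Let the face $f=abc$ separate $T=abce$ from $T'=abce'$. Write $|T|=\pm[abce]$, with the sign that is positive for the undistorted lattice. The five vertices satisfy one linear relation,

$$\gamma_{f,a}a+\gamma_{f,b}b+\gamma_{f,c}c+\frac e{|T|}+\frac{e'}{|T'|}=0,\qquad \gamma_{f,a}=\pm\frac{[bcee']}{[abce][abce']}. \tag{S1}$$

The coefficients are nonzero rational functions. They remain defined at free positions that do not form an embedded triangulation.

**Local labels.** Relative to a vertex $a$, put

$$X=(2,0,0),\quad Y=(0,2,0),\quad Z=(0,0,2),$$
$$A=(1,1,1),\quad B=(1,1,-1),\quad C=(1,-1,1),\quad D=(1,-1,-1).$$

A bar denotes the opposite label. The *link* of $a$, the boundary of its star, is the cube $\{\pm1\}^3$ with a pyramid on each face. The *ring* of an edge is the cycle of common neighbors of its ends. We need the following rings.

| Edge | Ring | Edge | Ring |
|---|---|---|---|
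| $AB$ | $a,X,(2,2,0),Y$ | $aX$ | $A,B,D,C$ |
| $AC$ | $a,X,(2,0,2),Z$ | $aY$ | $A,B,\bar C,\bar D$ |
| $XA$ | $a,B,(2,2,0),(3,1,1),(2,0,2),C$ | $aA$ | $X,B,Y,\bar D,Z,C$ |
| $XB$ | $a,A,(2,2,0),(3,1,-1),(2,0,-2),D$ | $aC$ | $X,A,Z,\bar B,\bar Y,D$ |
| $XC$ | $a,A,(2,0,2),(3,-1,1),(2,-2,0),D$ | $aD$ | $X,B,\bar Z,\bar A,\bar Y,C$ |

A unit vector $\nu\in\mathbb R^3$ is *regular* unless it is parallel to a signed permutation of $(1,0,0)$ or $(1,1,0)$. A label $b$ is *above* $a$ if $\nu\cdot(b-a)>0$. In arguments about a single regular $\nu$, symmetry lets us assume $\nu_1\ge\nu_2\ge\nu_3\ge0$. Then $X,Y,A,B,C$ are above $a$. In addition, $Z$ is above $a$ if $\nu_3>0$, and $D$ is above $a$ if $\nu_3=0$.

### S2. Moving a Vertex

Consider a translation-invariant homogeneous linear system with finitely many unknowns and equations per vertex. Its coefficients are rational functions over $\mathbb Q$ of the positions. Each equation involves the unknowns on a set of labels of diameter at most four, called its *scope*. A *solution on a set* satisfies every equation whose scope lies in that set.

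Let $O$ be either $\{0\}$, or $0$ together with its neighbors. In both cases $O$ contains all lattice points of its convex hull. We assume that equations with scope disjoint from $v+O$ do not involve the position of $v$. We also assume unique continuation:

**(U)** For regular $\nu$, a solution on $\{b:|b-a|\le4,\ \nu\cdot(b-a)\ge0\}$ that vanishes above $a$ also vanishes at $a$.

**Lemma S1.** *There is $m_0$ with the following property. Take a solution on the ball of radius $m_0$ about $v$.  For almost every $x\in\mathbb R^4$, one can move $v$ to $x$ and alter only the unknowns on $v+O$, so that all equations whose scopes meet $v+O$ hold.*

The first step below uses half-space arguments familiar from bootstrap percolation (Bollobás et al., 2015). The use of redundant vertices has an analogue in rigidity theory (Tanigawa, 2015).

*Proof. Step 1.* Delete *obstacles* $v_i+O$ whose centers are at least $J$ apart. We claim that, for large $J$, every finitely supported solution on the remaining vertices is zero.

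By (U), its support $S$ has the following property.

($*$) For each $a\in S$ and each regular $\nu$, there is, within distance four of $a$, either a point of $S$ above $a$ or an obstacle point $b$ with $\nu\cdot(b-a)\ge0$.

An upward step within $S$ has length at most four, so it gains at least some $c_\nu>0$ in the direction $\nu$.

Suppose that nonempty finite supports exist for arbitrarily large $J$. Fix a regular $\nu_0$, and translate a highest point of each support to the origin. By ($*$), an obstacle is nearby. Along a subsequence, the supports and obstacles converge pointwise. The limit has one obstacle $O'$ and a nonempty set $S\subset\{\nu_0\cdot a\le0\}$ that is disjoint from $O'$ and satisfies ($*$).

If $S$ is finite, the convex hull of $S\cup O'$ has a vertex in $S$. This vertex is the unique maximizer in some regular direction, which contradicts ($*$).

Suppose $S$ is infinite. From any $a\in S$, upward steps in the direction $\nu_0$ must come within distance four of $O'$. Thus $|a|\le C(1-\nu_0\cdot a)$. Let $K$ be the nonempty compact set of limits of $a/|a|$ as $|a|\to\infty$ in $S$. The function $\nu\mapsto\max_{k\in K}\nu\cdot k$ is negative at $\nu_0$ and positive at $-\nu_0$. The regular directions form a sphere minus a finite set, which is connected. Hence the function vanishes at some regular $\nu$.

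Choose $a_j\in S$ with $|a_j|\to\infty$ and $\nu\cdot a_j=o(|a_j|)$. Take $\lfloor|a_j|/8\rfloor$ upward steps in the direction $\nu$. These stay far from $O'$ and end at $b_j\in S$, where $|a_j|/2\le|b_j|\le3|a_j|/2$ and $\liminf\nu\cdot b_j/|b_j|>0$. This contradicts the choice of $\nu$ and proves the claim.

*Step 2.* Fix such a $J\ge10$. In a box of side $R$, place $p\ge cR^3$ obstacles, with centers at least $J$ from each other and from the boundary. Take the solutions on the box with obstacles $j+1,\dots,p$ deleted, and restrict them to the complement of all obstacles. Call the resulting space $E_j$, so that $E_0\supseteq E_1\supseteq\dots\supseteq E_p$.

An element of $E_0$ that vanishes within distance four of the boundary extends by zero to a finitely supported solution. It is therefore zero, and $\dim E_0\le CR^2$. For large $R$ this is less than $p$, so $E_{j-1}=E_j$ for some $j$.

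Move $v_j$ to any $x$ that keeps the positions free. The space $E_{j-1}$ does not change, and neither does the dimension of $E_j$. The two spaces thus remain equal. Every solution on the original box restricts to an element of $E_{j-1}$, so it can be refilled on $v_j+O$ after the move. Translating $v_j$ to $v$ proves the lemma with $m_0=2R$. ∎

### S3. Quartic Splines

The first lemma is known. We include the edge contraction proof, following the method of Whiteley (1991) and Alfeld et al. (1993).

**Lemma S2.** *For a $C^1$ quartic spline on the star of $a$, the form $Q_a=F_T(a^2\,\cdot\,\cdot)$ does not depend on $T$.*

*Proof.* Subtract one of these forms from all of them. They then descend to $\mathbb R^4/\mathbb Ra$. Inserting a neighbor $b$ gives a linear form $l_b$ that does not depend on $T\supset ab$. On each link edge, $l_b(c)=l_c(b)$. A single quadratic form supplies six independent solutions of these equations, so it suffices to show that there are no others.

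We prove this for every triangulated two-sphere with generic vectors in $\mathbb R^3$. For the tetrahedron, three vertices give six parameters and determine the fourth. Any other such sphere has a contractible edge $bb'$, with exactly two common neighbors $c,c'$. Specialize the vector $b'$ to $b$, which cannot decrease the dimension. Then $l_b-l_{b'}$ vanishes at $b,c,c'$, so it is zero. The system reduces to that of the contracted sphere, and induction applies. ∎

Put $\beta_T=F_T(abce)/|T|$ for $T=abce$. For every edge $ab$,

$$Q_a(b,b)=Q_b(a,a). \tag{S2}$$

Applying $F_T(abc\,\cdot)$ to (S1) gives, for $f=abc$,

$$\Gamma_f+\beta_T+\beta_{T'}=0,\qquad \Gamma_f=\gamma_{f,a}Q_a(b,c)+\gamma_{f,b}Q_b(a,c)+\gamma_{f,c}Q_c(a,b). \tag{S3}$$

When all $Q_a$ vanish, $\beta_T+\beta_{T'}=0$ is the only smoothness condition. This shows that $W$ is $C^1$ for every displacement. The ring $c_1,\dots,c_k$ of an edge $ab$ has even length, so (S3) implies

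$$\sum_{i=1}^k(-1)^i\,\Gamma_{abc_i}=0. \tag{S4}$$

Regard (S2) and (S4) as a system in the unknowns $Q_a$, with $O=\{0\}$. The scope of (S4) is the edge together with its ring.

**Lemma S3.** *This system satisfies (U).*

*Proof.* By (S2), $Q_a(b,b)=0$ for each neighbor $b$ above $a$. If an edge $bc$ has $Q_b=Q_c=0$, then (S4) relates the numbers $Q_e(b,c)$ around its ring, with nonzero coefficients. Hence $Q_a(b,c)=0$ whenever the others vanish.

*Case $\nu\cdot D>0$.* The rings of $XA$, $XB$ and $XC$ show that $X$ lies in the kernel of $Q_a$. Modulo $X$, the form defines a conic. It contains the line $AB$, by the ring of $AB$, and the three points $C,D,Y$. These points are off that line and are not collinear, so $Q_a=0$.

*Case $\nu\cdot D\le0$.* Here $\nu_3>0$. The rings of $AB$, $AC$ and $XA$ show that $A$ lies in the kernel of $Q_a$.

If $\nu\cdot D<0$, the conic modulo $A$ contains the six generic points $X,Y,Z,B,C,\bar D$, so $Q_a=0$.

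If $\nu\cdot D=0$, the kernel argument also applies at the vertex $D$. Since the labels satisfy $D+A=X$, it shows that $X$ lies in the kernel of $Q_D$. All vertices in the ring of $XB$ other than $a$ and $D$ are above $a$. Thus $Q_a(X,B)=0$. The conic modulo $A$ now contains the line $XB$ and the points $C,Y,Z$, so again $Q_a=0$. ∎

**Lemma S4.** *A $C^1$ quartic spline on the stars of all vertices within distance $m_0$ of $v$ equals $P+\kappa W$ on the star of $v$.*

*Proof.* By Lemma S1, for almost every position $x$ of $v$, some form $Q^x$ satisfies (S2) and (S4) with all other forms unchanged. In particular, $Q^x(b,b)=Q_b(x,x)$ for the fourteen neighbors $b$.

Their squares span the ten-dimensional space $\operatorname{Sym}^2\mathbb R^4$. Choose ten that form a basis, and define a bilinear form $M$ on this space by $M(\cdot,b^2)=Q_b$ for those ten. Then

$$Q^x=M(x^2,\cdot),\qquad Q_b=M(\cdot,b^2)\quad\text{for all fourteen neighbors},$$

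because $x$ ranges over a dense set. The first formula also holds at the original position.

Let $abc$ and $abc'$ be adjacent triangles of the link of $v$. Let $L$ and $L'$ be the linear forms $F(abc\,\cdot)$ and $F(abc'\,\cdot)$ of the original spline. After the move, set $\beta_{abcx}=L(x)/|abcx|$ and $\beta_{abc'x}=L'(x)/|abc'x|$, and keep the other $\beta_T$ around $ab$. Then (S3) holds on every face around $ab$ except possibly $abx$. By (S4), it holds there too. Writing $x=t_aa+t_bb+t_cc+t_{c'}c'$, this says

$$M(x^2,ab)=t_aM(bx,a^2)+t_bM(ax,b^2)+t_cL(x)+t_{c'}L'(x).$$

This is a polynomial identity in $x$. Compare the coefficients of $t_a^2$, $t_at_b$ and $t_at_c$, using (S2) and $L(a)=M(bc,a^2)$. We obtain

$$M(a^2,ab)=M(ab,a^2),\qquad M(ab,ab)=M(b^2,a^2),\qquad M(ac,ab)=M(bc,a^2).$$

The same identities hold with $b$ and $c$ exchanged. Hence the quadratic form $y\mapsto M(ay,ay)-M(y^2,a^2)$ vanishes on the span of every link triangle at $a$. There are at least four such hyperplanes, so it vanishes identically.

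The expression is also quadratic in $a$, and the fourteen neighbors lie on no quadric. Thus $M(xy,xy)=M(y^2,x^2)$ for all $x,y$. In particular, $M$ is symmetric.

Let $H$ be the symmetric four-linear form with diagonal $M(x^2,x^2)$, and let $P$ be the corresponding polynomial. The coefficient of $t^2$ in the diagonal at $x+ty$ gives

$$6H(x^2y^2)=2M(x^2,y^2)+4M(xy,xy)=6M(x^2,y^2).$$

Therefore all forms $Q$ of $s-P$ vanish at $v$ and its neighbors. Only the coefficients $\beta_T$ remain, and by (S3) they alternate in sign. ∎

### S4. Quintic Splines

Take a quadratic form $Q_a$ at each vertex, a linear form $L_{ab}=L_{ba}$ on each edge, and a number $\beta_{a,T}$ for each $a\in T$. They determine a continuous piecewise quintic through

$$F_T(a^3\,\cdot\,\cdot)=Q_a,\qquad F_T(a^2b^2c)=L_{ab}(c),\qquad F_T(a^2bce)=|T|\beta_{a,T},$$

for $T=abce$. By Section S1, this spline is $C^1$ if, at every vertex $a$,

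$$Q_a(b,b)-L_{ab}(a)=0\quad\text{for each edge }ab, \tag{S5}$$

$$\gamma_{f,a}Q_a(b,c)+\gamma_{f,b}L_{ab}(c)+\gamma_{f,c}L_{ac}(b)+\beta_{a,T}+\beta_{a,T'}=0\quad\text{for each face }f=abc. \tag{S6}$$

We study the transposed system. Give (S5) the multiplier $\tau_{ab}$ and (S6) the multiplier $\omega^a_{bc}$, both attached to $a$. The columns $\beta_{a,T}$ say that $\omega^a$ sums to zero on each link triangle. The columns $L_{ab}$ and $Q_a$ give

$$(w_{ab}-\tau_{ab}a)+(w_{ba}-\tau_{ba}b)=0,\qquad w_{ab}=\sum_{c\in\operatorname{ring}(ab)}\omega^a_{bc}\gamma_{abc,b}\,c, \tag{S7}$$

$$\sum_{bc}\omega^a_{bc}\gamma_{abc,a}\,bc+\sum_b\tau_{ab}b^2=0. \tag{S8}$$

The scopes are edges and single vertices. We take $O$ to be $0$ together with its neighbors.

Fix $a$ and drop the superscript. Orient the link edges by a cyclic order of the three colors in the link. Each triangle is then a directed cycle, and the link is a sphere. Hence $\omega_{bc}=\pm(y_b-y_c)$ for a potential $y$, unique up to a constant. The first sum in (S8) becomes

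$$\sum_by_b\,b\,g_b,\qquad g_b=\sum_{c\in\operatorname{ring}(ab)}\pm\gamma_{abc,a}\,c.$$

**Lemma S5.** *(i) If $w_{ab}\in\mathbb Ra$ for $b=X,Y,A$, then $y$ is constant on the set formed by $X,Y,Z$ and the rings of $aX$ and $aY$.*

*(ii) If $v$ is a long neighbor and $av$ has ring $c_1,\dots,c_4$, then $v$ and $g_v$ are independent modulo $c_1$.*

*Proof.* (i) Modulo $a$, the vectors $A,B,C,D$ satisfy exactly one linear relation, with nonzero coefficients. Thus $w_{aX}\in\mathbb Ra$ determines the four $\omega_{Xc}$ up to a factor $t$. By (S1),

$$\omega_{XA}=tk_A[aXAB][aXAC],\qquad\omega_{XB}=tk_B[aXAB][aXBD],$$

where $k_A,k_B\ne0$ do not involve $X$. So $\omega_{AB}=-\omega_{XA}-\omega_{XB}$ is nonzero if $t\ne0$. The same holds for every base edge of this pyramid, and for the pyramid at $Y$. The two pyramids share $AB$. On their union, therefore, $\omega=t\omega^0$, where $\omega^0$ is rational, does not involve $Z$, and has $\omega^0_{AC}\ne0$.

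Apply $[aZ\bar D\,\cdot]$ to $w_{aA}$. The terms in $Z$ and $\bar D$ disappear. After factoring out $t$, the terms in $X,B,Y$ are polynomial in $Z$. The remaining term is

$$\pm\,\omega^0_{AC}\frac{[aCXZ][aZ\bar DC]}{[aACX][aACZ]},$$

which has a pole along $[aACZ]=0$. The coefficient of $t$ is thus nonzero, so $t=0$. Then $w_{aA}\in\mathbb Ra$ also gives $\omega_{AZ}=0$.

(ii) Write $v=\sum v_ic_i$ and specialize to $v_2=0$. By (S1), the $c_2$ coordinate of $g_v$ is then nonzero and its $c_4$ coordinate is zero, while $v_4\ne0$. The corresponding minor is therefore a nonzero rational function. ∎

**Lemma S6.** *The transposed system satisfies (U).*

*Proof.* For neighbors $b$ above $a$, (S7) gives $w_{ab}=\tau_{ab}a$. Apply Lemma S5(i) to $(X,Y,A)$ and to its mirror image $(X,Y,B)$. After subtracting a constant, $y$ vanishes except possibly at $\bar X,\bar Y,\bar A,\bar B$. The condition $w_{aC}\in\mathbb Ra$ then gives $y_{\bar B}=y_{\bar Y}=0$.

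If $\nu_3=0$, the condition at $D$ also gives $y_{\bar A}=0$. It follows that $w_{ab}=0$, and hence $\tau_{ab}=0$, for six neighbors: $X,Y,A,B,C$, together with $D$ if $\nu_3=0$, or $Z$ if $\nu_3>0$.

Let $v=\bar X$, and let $c_1=\bar A,c_2,c_3,c_4$ be the ring of $av$, used as a basis. The tensors remaining in (S8) are

$$c_1^2,\ c_2^2,\ c_3^2,\ c_4^2,\ v^2,\ vg_v,\ \bar Y^2,\ \bar Z^2, \tag{S9}$$

together with $Z^2$ if $\nu_3=0$, or with $D^2$ and $c_1g_{c_1}$ if $\nu_3>0$. It suffices to prove their independence.

Let $\pi$ extract the coefficients of $c_2c_3$, $c_2c_4$ and $c_3c_4$. If $\pi(vt)=0$ for a vector $t$, then $t_i/v_i+t_j/v_j=0$ for these three pairs, so $t\in\mathbb Rc_1$. By Lemma S5(ii), $\pi(v^2)$ and $\pi(vg_v)$ are therefore independent. The square of a new generic vector avoids any proper subspace defined by the earlier ones. So $\pi(\bar Y^2)$ completes them to a basis. Adding $\bar Z^2$ and $Z^2$ in the same way settles the case $\nu_3=0$.

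Suppose $\nu_3>0$. The tensors $c_1a$ and $c_1\bar Y$ lie in $\ker\pi$ and are independent modulo the $c_i^2$. Adding $\bar Z^2$ last, we see that these two tensors and (S9) form a basis. Let $\mathcal N$ be the span of (S9), which does not involve $D$.

Multiply $g_{c_1}$ by $[ac_1\bar YD]$, and specialize to $D=a+\bar Y+\theta c_1$. The ring of $ac_1$ is $\bar X,\bar B,\bar Y,D,\bar Z,\bar C$. By (S1), only the terms in $\bar Y$ and $D$ survive, and their sum is $\pm(D\pm\bar Y)$. Modulo $\mathcal N$, our last two tensors become

$$\pm c_1(a+k\bar Y)\ \text{ with }k\in\{0,2\},\qquad\text{and}\qquad(a+\bar Y)^2+2\theta\,c_1(a+\bar Y).$$

These are independent for large $\theta$, since $k\ne1$. The original tensors are therefore independent at free positions. ∎

**Lemma S7.** *There is $m_1$ such that every solution of the transposed system on the ball of radius $m_1$ about $a$ vanishes at $a$.*

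*Proof.* Move the long neighbor $v=\bar X$ to $x$, using Lemma S1. Let $c_1,\dots,c_4$ be the ring of $av$. The other nine neighbors $b$ of $a$ lie outside $v+O$. For these, (S7) fixes $w_{ab}-\tau_{ab}a$, and its coefficients do not involve $x$.

Apply Lemma S5(i) to the difference between the new and old solutions, for the triples $(X,Y,A)$, $(X,Y,B)$ and $(X,\bar Y,C)$. It shows that $\omega_{bc}$ is unchanged whenever $v\notin\{b,c\}$. The nine numbers $\tau_{ab}$ are then unchanged too.

Thus (S8) has the form

$$G(x)+x\,t+\sum_i\tau_{ac_i}c_i^2=0,\qquad G(x)=G_0+\sum_i\omega_{c_ic_{i+1}}\gamma_{ac_ic_{i+1},a}(x)\,c_ic_{i+1}.$$

Here $t$ is a vector, and $G_0$ and the $\omega_{c_ic_{i+1}}$ do not depend on $x$. In the basis $c_i$, the off-diagonal coefficients satisfy $G_{ij}/(x_ix_j)=-t_i/x_i-t_j/x_j$. Hence, identically in $x$,

$$G_{12}x_3x_4+G_{34}x_1x_2=G_{13}x_2x_4+G_{24}x_1x_3=G_{14}x_2x_3+G_{23}x_1x_4.$$

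The middle expression is a polynomial. By (S1), $G_{i,i+1}$ has a pole along $[ac_ic_{i+1}x]=0$ unless $\omega_{c_ic_{i+1}}=0$. These four hyperplanes are distinct, and none is a coordinate hyperplane. So all $\omega_{c_ic_{i+1}}$ vanish, and we may take $y_{c_i}=0$.

The $G_{ij}$ with $i\ne j$ are now constants. The six monomials above are distinct, so these constants are zero. It follows that $t=0$, also at the original position. There $t=y_vg_v+\tau_{av}v$, so $y_v=0$ by Lemma S5(ii).

Thus $\omega^a$ vanishes on the pyramid at $v$. The six pyramids cover the link, so $\omega^a=0$. For large $m_1$, the same holds at each neighbor of $a$. Then (S7) gives $\tau_{ab}=0$. ∎

### S5. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Choose $m$ large enough to contain all the vertices used in Lemmas S4 and S7. Use the vertex vectors $(1,z)$.

(i) Restrict the quartic splines on the patch to its central star. The dimension of the restriction is the difference of two ranks: that of the smoothness matrix augmented by the conditions of vanishing on the star, and that of the smoothness matrix itself. Include in $\Phi$ the numerator of a largest nonzero minor of each matrix. By Lemma S4, the dimension is at most 36 whenever $\Phi\ne0$.

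The function $W$ is not a single polynomial on two adjacent tetrahedra, because a nonzero quartic cannot vanish on five distinct planes. Hence $\mathbb P_4+\mathbb RW$ has dimension 36, and it is the whole restriction. The same observation makes $(P,\kappa)$ unique on the overlap of adjacent stars.

(ii) Consider (S5) and (S6) at the vertices of a ball of radius $m_1$. Use only the unknowns $Q_b$ and $\beta_{b,T}$ with $b$ in the ball, and $L_{bc}$ with both ends in the ball. These occur in no other equations. By Lemma S7, every left null vector of this finite system vanishes at the center. So each right-hand side supported at the center has a solution supported in the ball.

Choose these solutions by Cramer's rule, and include their denominators in $\Phi$. The resulting rational identities remain valid whenever $\Phi\ne0$. If $\inf_a|\Phi_a(u)|>0$, the solutions have Bernstein–Bézier coefficients bounded by a fixed multiple of the right-hand side.

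Let $P_a$ be the Taylor polynomial of $f$ of degree $\ell$ at the vertex $a$, with five-linear form $F_a$. Set

$$Q_a=F_a(a^3\,\cdot\,\cdot),\qquad L_{ab}=\tfrac12(F_a+F_b)(a^2b^2\,\cdot),\qquad\beta_{a,T}=F_a(a^2bce)/|T|.$$

The equations at $a$ would hold if every $F_b$ were replaced by $F_a$. Their residuals are therefore $O(|f|_{\ell+1,\infty})$. Remove the residuals by the local solutions just constructed, whose supports have bounded overlap.

This gives a spline $s_f\in\mathcal S_5^1$. On each $T\ni a$, its coefficients differ from those of $P_a$ by $O(|f|_{\ell+1,\infty})$. Taylor's theorem, equivalence of norms on $\mathbb P_5$, and scaling give the estimate. ∎

*Proof of Proposition 1.* The zero set of a nonzero polynomial is null, which proves (i). In (iii), there are finitely many distinct $\Phi_a$. Each is a nonzero polynomial, because a ball of radius $m$ contains no two equivalent labels.

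In (ii), openness follows from the uniform continuity of $\Phi$ on bounded sets. For density, add to $u$ independent variables $u'(a)$, uniform on a small closed ball. By compactness of the range of local displacements,

$$\sup_aP\{|\Phi_a(u+u')|\le\delta\}\to0\quad\text{as }\delta\to0.$$

Each event is independent of the family of all the others except at most $k$, where $k$ depends only on $m$. Choose $\delta$ so that the probabilities are at most $1/(4k)$. By the local lemma of Erdős and Lovász (1975), any finite family of these events can be avoided. Compactness of the product of the balls then gives $u'$ with $|\Phi_a(u+u')|\ge\delta$ for every $a$. ∎

### S6. Proofs of Theorems 2 and 3

*Proofs of Theorems 2(i) and 3(i).* For small $h$, Theorem 1(i) shows that each $s\in\mathcal S_4^1(\triangle_h)$ equals $P+\kappa W$ on $U$. Put $g=\mu-P$, which lies in a fixed finite-dimensional space of continuous functions.

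The product of the four barycentric coordinates has mean $1/840$ and mean square $1/415800$ on any tetrahedron. Hence, for every constant $c$,

$$\int_T(c-\kappa W)^2\ge\Big(1-\frac{415800}{840^2}\Big)c^2\operatorname{vol}(T)=\frac{23}{56}\,c^2\operatorname{vol}(T).$$

Replace $g$ by its mean on each tetrahedron contained in $U$, and by zero elsewhere. The $L^2(U)$ error is $o(1)\|g\|_{L^2(U)}$, uniformly over the finite-dimensional space. Therefore

$$\|s-\mu\|_{L^2(U)}\ge\{(23/56)^{1/2}-o(1)\}\|g\|_{L^2(U)},$$

which proves the inequality in Theorem 2(i).

If $\mu\notin\mathbb P_4$, connectedness provides a ball on which the lower bound is positive. Then $\sup_{\Omega_h}|\widehat\mu-\mu|$ eventually exceeds a positive constant for every sample. This proves Theorem 3(i). ∎

*Proofs of Theorems 2(ii) and 3(ii).* Let $\|f\|_N^2=N^{-1}\sum_{z_j\in\Omega_h}f(z_j)^2$ and $\varrho=\rho_n/(nN)$. Let $\Pi$ be the linear smoother defined by (2.1), so that $\widehat\mu=\Pi(\mu+\bar\eta+\sigma\bar\varepsilon)$, where bars denote averages over subjects.

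By (A4) and shape regularity, $\|\cdot\|_N$ and the $L^2(\Omega_h)$ norm are uniformly equivalent on piecewise polynomials of degree $d$. Such functions also satisfy $\|s\|_\infty\le Ch^{-3/2}\|s\|_{L^2}$. For $2\le k\le6$, comparing the penalized criterion at $\Pi f$ and at $s_f$ gives

$$\|\Pi f-f\|_{L^2}+h^{3/2}\|\Pi f-f\|_\infty\le C(h^k+\varrho^{1/2})\|f\|_{\mathcal W^{k,\infty}}. \tag{S10}$$

Apply this to $\mu$ with $k=\ell+1$, and to $\bar\eta$ with $k=2$. By (A2), $E\|\bar\eta\|_{\mathcal W^{2,\infty}}\le Cn^{-1/2}$.

Since $\Pi$ contracts $\|\cdot\|_N$, its weights at any point have sum of squares at most $C/(Nh^3)$. By (A3), $E\{\Pi(\sigma\bar\varepsilon)(z)\}^4\le C(nNh^3)^{-2}$. Integrating and using (S10) proves Theorem 2(ii).

The supremum of a spline is at most a constant times its largest absolute value at $O(h^{-3})$ interpolation nodes. Hence

$$n^{1/2}\|\widehat\mu-\bar\mu\|_\infty=O_P\left\{n^{1/2}h^{\ell-1/2}+\Big(\frac{\rho_n}{Nh^3}\Big)^{1/2}+h^{1/2}+(Nh^{9/2})^{-1/2}\right\}=o_P(1).$$

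By (A2), $\eta_i$ has a square-integrable Lipschitz norm. So $n^{1/2}\bar\eta$ converges in $C(\Omega)$ to a Gaussian process (Jain and Marcus, 1975). Moreover, $\Omega_h\to\Omega$ in Hausdorff distance. The absolute supremum of a continuous Gaussian process with unit variance has no atoms (Chernozhukov et al., 2014). The coverage probability therefore tends to $1-\alpha$. ∎
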